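\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[On Popova's uniqueness theorem]{On Popova's uniqueness theorem for the Kantorovich problem with density constraints: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We consider transport plans whose densities with respect to a product probability measure are dominated by a given integrable function.
The cost function is measurable and bounded from below, and the optimal cost is finite.
Popova proved that the optimal plan is unique if the cost function agrees with no sum $u(x)+v(y)$ on a set of positive measure.
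We derive this from one explicit perturbation, using only Fubini's theorem and the Cauchy--Schwarz inequality.
The original assumptions that the spaces are Souslin and the measures are non-atomic are not used.

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on spaces $X$ and $Y$, and let $h$ be a measurable cost function on $X\times Y$, bounded from below.
The Kantorovich problem asks for a measure $\sigma$ on $X\times Y$ with projections $\mu$ and $\nu$ (a transport plan) for which the cost
$$
I_h(\sigma)=\int_{X\times Y}h\,d\sigma
$$
is least; see \cite{B22}, \cite{V09}.
In the problem with density constraints one also fixes a measure $\eta$ on $X\times Y$ and a function $\Phi\in L^1(\eta)$, and admits only the plans $\rho\cdot\eta$ with $0\le\rho\le\Phi$.

Korman and McCann \cite{KM1} treated the case where $\eta$ is Lebesgue measure and $h$ is bounded and, off a closed null set, of class $C^2$ with $\det D^2_{xy}h\ne0$.
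They showed that an optimal density equals $0$ or $\Phi$ at almost every point, and deduced uniqueness by considering the midpoint of two solutions.
In \cite{KM2} they shortened the proof by adding and removing mass on four translates of a small set, placed at the corners of a rectangle.
Duality is studied in \cite{KMS}, more general spaces in \cite{D18}, \cite{BDM21}, and nonlinear cost functionals in \cite{BPR}.

Popova \cite[Theorem 2.2]{P24} removed the smoothness assumptions.
In her theorem $X$ and $Y$ are Souslin spaces, $\eta$ is a product of non-atomic probability measures, and $h$ is a Borel function that agrees with no sum $u(x)+v(y)$ on a set of positive measure.
Her proof, the only one we know of, transfers the problem to the unit square by the isomorphism theorem for measure spaces.
Two auxiliary propositions, one of which uses the measurability of Souslin sets, supply a cycle along which the alternating sum of $h$ is nonzero.
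The vertices of the cycle are chosen among density points and Lebesgue points, mass is moved within small balls around them, and the change of cost is estimated as the radius tends to zero.

In this note we do not select a cycle. We move mass around all available rectangles at once, each in the direction that lowers the cost.
The resulting perturbation is given by a single integral. It has zero projections by symmetry, and the same symmetry gives the change of cost exactly.
The isomorphism theorem, the differentiation theorem, the limit in the radius and both auxiliary propositions become unnecessary, and the proof works on arbitrary measurable spaces.
We assume explicitly that the optimal cost is finite. This is tacit in \cite{P24}, where the costs of two plans are subtracted, and the statement is false without it (Example \ref{ex}).

The reduction to $\rho\in\{0,\Phi\}$, the midpoint argument and the exchange of mass on a rectangle come from \cite{KM1}, \cite{KM2}.
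The condition on $h$ and its connection with rectangles come from \cite{P24}.
Inequality (\ref{c4}) below is the classical lower bound for the density of $4$-cycles in a bipartite graph (see \cite{S93}).
Averaging an antisymmetric function to obtain a function of mean zero is also a familiar device, for instance in the method of exchangeable pairs \cite{St86}.
Our contribution is the perturbation (\ref{theta}) and the proof based on it.

Section 2 contains the whole proof. Section 3, on which the proof does not depend, discusses the hypotheses.

\section{Uniqueness of an optimal solution}

Let $(X,\mathcal A,\mu)$ and $(Y,\mathcal B,\nu)$ be probability spaces, let $\eta$ be a probability measure on $\mathcal A\otimes\mathcal B$, and let $\Phi\in L^1(\eta)$.
Measurability refers to $\mathcal A$, $\mathcal B$ and their products. For $\Phi$ and for all densities we take real-valued measurable versions.
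The indicator of a set $W$ is denoted by $I_W$.
We write $\Pi_\Phi(\mu,\nu;\eta)$ for the set of \emph{admissible plans}, that is, of measures $\rho\cdot\eta$ with projections $\mu$ and $\nu$ such that $0\le\rho\le\Phi$ a.e.
The problem is
\begin{equation}\label{prob}
I_h(\sigma)\to\inf,\qquad \sigma\in\Pi_\Phi(\mu,\nu;\eta).
\end{equation}
Its solvability is known.

\begin{theorem}[\cite{BDM21}]\label{th_exist}{\rm (Existence)}
If $h\colon X\times Y\to\mathbb R$ is measurable and bounded from below and $\Pi_\Phi(\mu,\nu;\eta)\ne\varnothing$, then the infimum in {\rm(\ref{prob})} is attained.
\end{theorem}

We recall the reason. The densities of admissible plans with respect to $\Phi\cdot\eta$ form a bounded closed convex set in $L^2(\Phi\cdot\eta)$.
The sublevel sets of the cost in it are convex and, by Fatou's lemma, closed. So they are weakly compact, and the nonempty ones have a common point.

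Let now $\eta=\eta_1\otimes\eta_2$, where $\eta_1$ and $\eta_2$ are probability measures on $\mathcal A$ and $\mathcal B$.
We call a measurable function $h\colon X\times Y\to\mathbb R$ \emph{non-degenerate} if
\begin{equation}\label{nd}
\eta\bigl(\{(x,y): h(x,y)=u(x)+v(y)\}\bigr)=0
\end{equation}
for all measurable functions $u\colon X\to\mathbb R$ and $v\colon Y\to\mathbb R$.

\begin{theorem}\label{th_unique}{\rm (Uniqueness)}
Let $\eta=\eta_1\otimes\eta_2$ and $\Phi\in L^1(\eta)$. Let $h\colon X\times Y\to\mathbb R$ be measurable, bounded from below and non-degenerate.
Suppose that some admissible plan has finite cost.
Then problem {\rm(\ref{prob})} has exactly one solution, and this solution equals $I_W\Phi\cdot\eta$ for some $W\in\mathcal A\otimes\mathcal B$.
\end{theorem}

\begin{proof}
Let $\rho\cdot\eta$ be optimal and let $\varepsilon>0$. We show that the set
$$
U=\{\varepsilon\le\rho\le\Phi-\varepsilon,\ |h|\le1/\varepsilon\}
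$$
is null. On $(X\times Y)^2$, with the measure $P=\eta\otimes\eta$, consider the functions
\begin{align*}
D(x,y,x',y')&=h(x,y)-h(x',y)-h(x,y')+h(x',y'),\\
Q(x,y,x',y')&=I_U(x,y)\,I_U(x',y)\,I_U(x,y')\,I_U(x',y').
\end{align*}
Put $K=Q\sgn D$, where $\sgn0=0$, and
\begin{equation}\label{theta}
\theta(x,y)=\int_{X\times Y}K(x,y,x',y')\,\eta(dx'dy').
\end{equation}

Each of the swaps $x\leftrightarrow x'$ and $y\leftrightarrow y'$ preserves $P$ and $Q$ and changes the sign of $D$, hence of $K$.
So the integral of $K$ in $(x,x')$ is zero for all $y,y'$, and its integral in $(y,y')$ is zero for all $x,x'$.
By Fubini's theorem both projections of $\theta\cdot\eta$ vanish.
Since $|\theta|\le I_U$, the plan $(\rho-\varepsilon\theta)\cdot\eta$ is admissible.
The cost of $\rho\cdot\eta$ is minimal and finite, so
\begin{equation}\label{gain}
0\ge\int h\theta\,d\eta=\int h(x,y)K\,dP=\frac14\int DK\,dP=\frac14\int Q|D|\,dP.
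\end{equation}
The middle equality holds because the swaps carry the bounded function $h(x,y)K$ to the other three terms of $DK$, namely $-h(x',y)K$, $-h(x,y')K$ and $h(x',y')K$.

For fixed $(x',y')$ the equation $D=0$ reads $h(x,y)=u(x)+v(y)$, with the measurable functions $u=h(\cdot,y')$ and $v=h(x',\cdot)-h(x',y')$.
By (\ref{nd}) and Fubini's theorem, $D\ne0$ $P$-a.e. Thus (\ref{gain}) gives $\int Q\,dP=0$.
Put $m(x,x')=\int_Y I_U(x,y)I_U(x',y)\,\eta_2(dy)$. Applying the Cauchy--Schwarz inequality twice, we get
\begin{equation}\label{c4}
\begin{split}
\int Q\,dP=\iint m^2\,d\eta_1d\eta_1&\ge\Bigl(\iint m\,d\eta_1d\eta_1\Bigr)^2\\
&=\Bigl(\int_Y\Bigl(\int_X I_U\,d\eta_1\Bigr)^2d\eta_2\Bigr)^2\ge\eta(U)^4.
\end{split}
\end{equation}
Hence $\eta(U)=0$.

The sets $U$ with $\varepsilon=1/n$, $n\in\mathbb N$, cover $\{0<\rho<\Phi\}$. So this set is null, and $\rho=I_W\Phi$ a.e.\ with $W=\{\rho>0\}$.
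If $\rho_1$ and $\rho_2$ are optimal densities, then $(\rho_1+\rho_2)/2$ is optimal too, and it lies strictly between $0$ and $\Phi$ a.e.\ on $\{\rho_1\ne\rho_2\}$.
Therefore $\rho_1=\rho_2$ a.e.
\end{proof}

\begin{remark}
To obtain \cite[Theorem 2.2]{P24}, let $X$ and $Y$ be Souslin spaces with their Borel $\sigma$-algebras.
The space $X\times Y$ is a continuous image of a Polish space, so each of its open subsets is Lindel\"of and hence is a countable union of open rectangles.
Thus $\mathcal A\otimes\mathcal B$ is the Borel $\sigma$-algebra of $X\times Y$.
The hypothesis in \cite{P24} is (\ref{nd}) for all universally measurable $u$ and $v$, and these include the Borel functions.
\end{remark}

\begin{remark}
If all admissible plans have infinite cost, then all of them are optimal, and uniqueness can hold only when there is a single admissible plan.
In that case the admissibility of $(\rho-\varepsilon\theta)\cdot\eta$ forces $\theta=0$ a.e. So (\ref{gain}) remains valid, and again $\rho=I_W\Phi$ a.e.
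The proof therefore covers every case in which the conclusion of \cite[Theorem 2.2]{P24} is true.
\end{remark}

\section{Non-degeneracy of a cost function and finiteness of the cost}

In \cite{P24} non-degeneracy is also formulated without any measurability of $u$ and $v$.
For product measures on Souslin spaces the two formulations agree by \cite[Proposition 3.2]{P24}.
Inequality (\ref{c4}), which is valid for every measurable set $U$, gives a short proof of this fact as well.

\begin{proposition}\label{prop_equiv}
Let $\eta=\eta_1\otimes\eta_2$, let $h\colon X\times Y\to\mathbb R$ be measurable, and define $D$ as above. The following are equivalent:
\begin{itemize}
\item[1)] on no measurable set of positive measure is $h$ equal to a sum $u(x)+v(y)$ of arbitrary real functions;
\item[2)] $h$ is non-degenerate;
\item[3)] $D\ne0$ a.e.\ with respect to $\eta\otimes\eta$.
\end{itemize}
\end{proposition}

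\begin{proof}
Condition 1) contains 2), and 2) $\Rightarrow$ 3) was shown in the proof of Theorem \ref{th_unique}.
Assume 3), and let $h(x,y)=u(x)+v(y)$ on a measurable set $U$. Define $Q$ from this set as before.
Then $D=0$ wherever $Q=1$, so $Q=0$ a.e., and $\eta(U)=0$ by (\ref{c4}).
\end{proof}

The next example shows that finiteness of the optimal cost cannot be omitted from Theorem \ref{th_unique}.

\begin{example}\label{ex}
Let $X=Y=(0,1)$, let $\mu=\nu=\eta_1=\eta_2$ be Lebesgue measure, and take $\Phi=2$ and $h(x,y)=xy+1/x$.
Here $D=(x-x')(y-y')$, so $h$ is non-degenerate by Proposition \ref{prop_equiv}.
Every plan costs at least $\int_0^1dx/x=+\infty$.
Hence the two admissible densities $1$ and $1+(2x-1)(2y-1)$ are both optimal.
\end{example}

Finally, we recover Popova's observation that the condition on $h$ is sharp.

\begin{proposition}
Let $\eta=\eta_1\otimes\eta_2$ with $\eta_1$ and $\eta_2$ non-atomic. Let $h$ be a measurable function, bounded from below, for which {\rm(\ref{nd})} fails with some measurable $u$ and $v$.
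Then there are $\mu$, $\nu$ and $\Phi\in L^1(\eta)$ such that problem {\rm(\ref{prob})} has finite optimal cost and more than one solution.
\end{proposition}

\begin{proof}
For large $n$ the set
$$
A=\{(x,y): h(x,y)=u(x)+v(y),\ |u(x)|\le n,\ |v(y)|\le n\}
$$
has positive measure. Put $\Phi=2I_A/\eta(A)$, and let $\mu$ and $\nu$ be the projections of $\sigma=\frac12\Phi\cdot\eta$.
Every admissible plan is concentrated on $A$ and has the same finite cost $\int u\,d\mu+\int v\,d\nu$.
It remains to find an admissible plan other than $\sigma$.

Every non-atomic probability space carries a measurable function uniformly distributed on $[0,1]$ (see \cite[Chapter 9]{B07}).
Let $f$ and $g$ be such functions for $\eta_1$ and $\eta_2$.
For the bounded cost function $f(x)g(y)$ we have $D=(f(x)-f(x'))(g(y)-g(y'))\ne0$ a.e., so this function is non-degenerate.
By Theorem \ref{th_unique} the plan $\sigma$ is not optimal for it. Hence $\sigma$ is not the only admissible plan.
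\end{proof}

\begin{thebibliography}{99}

\bibitem{B07}
V.I. Bogachev, {\it Measure Theory}, Vols. I, II, Springer, Berlin, 2007.

\bibitem{B22}
V.I. Bogachev, Kantorovich problem of optimal transportation of measures: new directions of research, {\it Russian Math. Surveys} 77:5 (2022), 769--817.

\bibitem{BDM21}
V.I. Bogachev, A.N. Doledenok, I.I. Malofeev, The Kantorovich problem with a parameter and density constraints, {\it Mat. Zametki} 110:6 (2021), 922--926.

\bibitem{BPR}
V.I. Bogachev, S.N. Popova, A.V. Rezbaev, On nonlinear Kantorovich problems with density constraints, {\it Mosc. Math. J.} 23:3 (2023), 285--307.

\bibitem{D18}
A.N. Doledenok, On a Kantorovich problem with a density constraint, {\it Math. Notes} 104:1 (2018), 39--47.

\bibitem{KM1}
J. Korman, R.J. McCann, Optimal transportation with capacity constraints, {\it Trans. Amer. Math. Soc.} 367 (2015), 1501--1521; arXiv:1201.6404.

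\bibitem{KM2}
J. Korman, R.J. McCann, Insights into capacity-constrained optimal transport, {\it Proc. Natl. Acad. Sci. USA} 110 (2013), 10064--10067; arXiv:1304.6456.

\bibitem{KMS}
J. Korman, R.J. McCann, C. Seis, Dual potentials for capacity constrained optimal transport, {\it Calc. Var. Partial Differential Equations} 54 (2015), 573--584; arXiv:1307.7774.

\bibitem{P24}
S.N. Popova, On uniqueness of an optimal solution to the Kantorovich problem with density constraints, arXiv:2401.07067 (2024).

\bibitem{S93}
A. Sidorenko, A correlation inequality for bipartite graphs, {\it Graphs Combin.} 9 (1993), 201--204.

\bibitem{St86}
C. Stein, {\it Approximate Computation of Expectations}, Institute of Mathematical Statistics, Hayward, CA, 1986.

\bibitem{V09}
C. Villani, {\it Optimal Transport, Old and New}, Springer, Berlin, 2009.

\end{thebibliography}

\end{document}
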